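# Observability of Turning Formations from Inter-Vehicle Optical-Flow Constraints: A Graph Test for Generic Shapes and Nested Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the depth-free optical-flow constraint of visual–inertial odometry when the tracked points are other vehicles. We consider a rigid formation that turns about the vertical at a constant rate, with a known common attitude. Leaders know their velocities. Each follower has either a calibrated accelerometer or one with an unknown constant bias, and may also measure its climb rate. The sensors are assumed nested: one of the two sets of calibrated and climb-rate-equipped followers contains the other. For almost every shape, the follower velocities and biases are shown to be observable from these constraints if and only if every follower is connected to a leader and the sensing graph contains a pinned Laman graph and an edge-disjoint rooted spanning forest whose union is $(3,5)$-sparse. The test runs in polynomial time, and it cannot in general be replaced by a count of equations against unknowns. Whenever the system is observable, a distributed observer without range or position states converges globally and exponentially for a sufficiently small bias gain.

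## 1. Introduction

The bearing of a static point and its rotationally compensated flow span a plane that contains the camera velocity, whatever the depth of the point. This constraint has been fused with inertial measurements by Kalman filtering [1] and through a reconstructed direction of motion [2]. Bouazza, Berkane and Hamel [3] use the individual constraints as implicit outputs of a Riccati observer, and characterize its uniform observability by persistent excitation.

In open water or above a featureless surface, most vehicles of a team may see only one another. The same constraint then gives one scalar equation on each observed relative velocity. We ask who must see whom, and which sensors the vehicles must carry, for these equations to determine all velocities. We treat the steady turn, the formation counterpart of the circular motion in [3]. In this motion, a constant accelerometer bias can hide a constant velocity error indefinitely.

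Bearing-based localization [4], and schemes that also use bearing rates [5], estimate the positions of the vehicles. Velocity rigidity [6] transfers distance and bearing constraints to velocity space. These works concern other constraint matrices. If positions and velocities were independent generic vectors, the rank of the flow constraints would follow from Lovász's theorem on Dilworth truncation [7], used as in [8, 9]. In a turn, the positions determine the relative velocities, and that genericity is lost.

The resulting matrix is instead the Jacobian of a coordinatewise, or Hadamard, product of three affine spaces. Bernstein [10] characterized products of two linear or affine spaces and conjectured a counting formula for more linear factors. Antolini, Dewar and Tanigawa [11] disproved that formula for three factors. Mixed sensors produce factors with different matroids, and Section 5 shows that simple counting fails here as well.

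For a steady turn with nested sensors, we obtain: (i) a combinatorial description of the independent sets of flow constraints for almost every shape; (ii) a necessary and sufficient graph condition for velocity–bias observability at those shapes, whose special cases are connectivity, planar rigidity, and a Laman-type count in three dimensions; (iii) a distributed observer that converges for small bias gain whenever the system is observable. Sufficiency of the graph condition for non-nested sensors is not established.

**Notation.** For $u\in\mathbb R^3$, $u^\times$ is the cross-product matrix. For a unit vector $b$, $\pi_b:=I_3-bb^\top$, and $e_3$ is the vertical direction. Graphs are simple, and each edge has a fixed arbitrary orientation. For a quantity $u$ indexed by vertices and an edge $e=ij$, we write $u_e:=u_j-u_i$. The vertices touched by an edge set $D$ form the set $V(D)$. A *circuit* of a matrix is a minimal dependent set of rows. "Almost every" means outside a proper real algebraic subset.

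## 2. Problem formulation

The vehicles form the vertex set $V=\mathcal L\sqcup\mathcal F$ of a sensing graph $G=(V,E)$, with leaders $\mathcal L$ and $m$ followers $\mathcal F$. They share the attitude $R$, with $\dot R=R\omega^\times$. Known constant mounting rotations can be absorbed into the measurements. Vehicle $i$ has inertial position $p_i$, body-frame velocity $v_i:=R^\top\dot p_i$, and specific acceleration $a_i$. With $g=g_0e_3$,

$$
\dot v_i=-\omega^\times v_i+R^\top g+a_i. \tag{1}
$$

### 2.1 Per-edge optical-flow constraints

For $e=ij\in E$, let $Y_e:=R^\top(p_j-p_i)$ and $b_e:=Y_e/\|Y_e\|$. Since $\dot Y_e=-\omega^\times Y_e+v_j-v_i$, the compensated flow is

$$
s_e:=\dot b_e+\omega^\times b_e=\pi_{b_e}(v_j-v_i)/\|Y_e\|.
$$

Eliminating the range as in [3] gives the implicit output

$$
\nu_e^\top(v_j-v_i)=0,\qquad \nu_e:=b_e\times s_e. \tag{2}
$$

One endpoint measures $\nu_e$ and shares it with the other.

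**Assumption 1.** The formation turns steadily: $\omega=\varpi e_3$ with constant $\varpi\ne0$, $R(t)=\exp(t\omega^\times)$, and $p_i(t)=c(t)+R(t)\bar p_i$. The common translation $c$ is any $C^2$ curve. The shape $\bar p=(\bar p_i)$ consists of distinct, constant, unknown points. The measurements are noise free.

Under this assumption, $R^\top g=g$ and $\nu_e=\pi_{b_e}\omega$ is constant. Throughout, the cameras contribute only the outputs (2). Estimators that add position states can extract further information from the bearings, and our necessity statements do not concern them.

### 2.2 Sensors

Leaders know their velocities. Follower $i$ measures $a_i^m=a_i+\beta_i$. The bias $\beta_i$ is zero on the set $\mathcal C\subseteq\mathcal F$ of *calibrated* followers and is an unknown constant otherwise. Followers in $\mathcal A\subseteq\mathcal F$ also measure the climb rate $e_3^\top v_i$, for example with a pressure sensor. Define

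$$
S_h:=\mathcal L\cup\mathcal C,\qquad S_v:=\mathcal L\cup\mathcal A,\qquad d:=2|V\setminus S_h|+|V\setminus S_v|. \tag{3}
$$

**Assumption 2.** The sensors are nested: $\mathcal A\subseteq\mathcal C$ or $\mathcal C\subseteq\mathcal A$.

This allows any mixture of calibrated and biased accelerometers when all or none of the followers measure their climb rates. It also allows any placement of climb-rate sensors when all accelerometers are biased.

## 3. Observer design

Let $\chi_i=1$ for $i\in\mathcal A$ and $\chi_i=0$ otherwise. Follower $i$ carries a velocity estimate $\hat v_i$, an auxiliary vector $\eta_i\in\mathbb R^3$, and, if $i\notin\mathcal C$, a bias estimate $\hat\beta_i$. Set $\hat\beta_i=0$ on $\mathcal C$, and $\hat v_j=v_j$, $\eta_j=0$ on $\mathcal L$. From its neighbors, follower $i$ computes

$$
\begin{aligned}
\sigma_i&:=\sum_{j:\,ij\in E}\nu_{ij}\nu_{ij}^\top(\hat v_j-\hat v_i)+\chi_ie_3e_3^\top(v_i-\hat v_i),\\
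\tau_i&:=\sum_{j:\,ij\in E}\nu_{ij}\nu_{ij}^\top(\eta_i-\eta_j)+\chi_ie_3e_3^\top\eta_i.
\end{aligned}
$$

With gains $k_v,k_\beta>0$, the observer is

$$
\begin{aligned}
\dot{\hat v}_i&=-\omega^\times\hat v_i+g+a_i^m-\hat\beta_i+k_v\sigma_i,\\
\dot\eta_i&=\omega^\times\eta_i-k_v\tau_i+\sigma_i,\\
\dot{\hat\beta}_i&=-k_\beta\eta_i\qquad(i\notin\mathcal C).
\end{aligned} \tag{4}
$$

The auxiliary states pass the innovation through the transpose of the velocity-error dynamics. This makes the static gain seen by the bias integrators symmetric.

## 4. Closed-loop analysis

We reduce observability to the rank of one matrix, determine that rank from the graph, and then prove convergence of (4).

### 4.1 Velocity–bias error dynamics

Stack the follower errors $x_i:=v_i-\hat v_i$ in $x$, with the convention $x_j=0$ for leaders. Stack the errors $\hat\beta_i-\beta_i$ of the biased followers in $\tilde\beta$, and let $B$ insert them at the corresponding positions of $\mathbb R^{3m}$. Let $Hx$ list the values $\nu_e^\top x_e$ for $e\in E$ and $e_3^\top x_i$ for $i\in\mathcal A$. With $\Omega:=I_m\otimes\omega^\times$, the uncorrected error system is

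$$
\dot x=-\Omega x+B\tilde\beta,\qquad \dot{\tilde\beta}=0,\qquad y=Hx. \tag{5}
$$

It is time invariant, so observability and uniform observability coincide.

Consider the $d$-dimensional space of fields $(x_i)_{i\in V}$ whose horizontal components vanish on $S_h$ and whose vertical components vanish on $S_v$. On this space, define the *flow matrix* $F(\bar p)$ by

$$
(Fx)_e:=(\Delta_1^2+\Delta_2^2)\,x_{e,3}-\Delta_3(\Delta_1x_{e,1}+\Delta_2x_{e,2}),\qquad \Delta:=\bar p_e. \tag{6}
$$

Thus $\nu_e^\top x_e=\varpi(Fx)_e/\|\Delta\|^2$.

**Proposition 1.** *Under Assumption 1, observability of (5) implies that every follower is joined to a leader by a path and that $\operatorname{rank}F(\bar p)=d$. The converse holds if no edge is horizontal or vertical.*

*Proof.* We apply the Hautus test at the eigenvalues $0$ and $\pm\mathrm i\varpi$.

An eigenvector for a nonzero eigenvalue has $\tilde\beta=0$ and $x_i=\zeta_i(1,\pm\mathrm i,0)^\top$, with one choice of sign and $\zeta=0$ on $\mathcal L$. Its climb-rate outputs vanish. Its edge outputs are nonzero multiples of $\Delta_3(\Delta_1\pm\mathrm i\Delta_2)\zeta_e$. The indicator of a leaderless component therefore gives an unobservable mode. If no edge is horizontal or vertical, zero output forces $\zeta$ to be constant on components, so there is no such mode when every component has a leader.

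An eigenvector for zero satisfies $\Omega x=B\tilde\beta$. This says that $x_i$ is vertical on $\mathcal C$ and that $\tilde\beta_i=\omega\times x_i$ for the other followers. Its output vanishes exactly when $e_3^\top x_i=0$ on $\mathcal A$ and $Fx=0$. $\square$

### 4.2 Independent sets of flow constraints

Taken alone, the horizontal columns of $F$ form, up to row scaling, the planar distance-rigidity matrix with the vertices of $S_h$ pinned. We use the pinned form of Laman's theorem [12, 13]. For generic shapes, an edge set is independent in this block if and only if each nonempty subset $D$, touching $f$ vertices outside $S_h$ and $q$ vertices in $S_h$, satisfies

$$
|D|\le 2f-3\quad(q=0),\qquad |D|\le2f-1\quad(q=1),\qquad |D|\le2f\quad(q\ge2). \tag{7}
$$

We call such a set *pinned-Laman*.

Up to a different row scaling, the vertical columns form the incidence matrix with the columns of $S_v$ removed. Their independent sets are the *rooted forests*: forests in which each tree contains at most one vertex of $S_v$.

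**Definition 1.** An edge set is *$(3,5)$-sparse* if every nonempty subset $D$ satisfies $|D|\le3|V(D)|-5$. It is *admissible* if it is $(3,5)$-sparse and is the disjoint union of a pinned-Laman set and a rooted forest.

The difficulty is to exclude further cancellations between the two blocks. Introduce the coordinates

$$
z_i^{(1)}=\bar p_{i,1}+\mathrm i\bar p_{i,2},\qquad z_i^{(2)}=\bar p_{i,1}-\mathrm i\bar p_{i,2},\qquad z_i^{(3)}=\bar p_{i,3},
$$

and put $\xi_i^{(1)}=-(x_{i,1}+\mathrm ix_{i,2})/2$, $\xi_i^{(2)}=-(x_{i,1}-\mathrm ix_{i,2})/2$, and $\xi_i^{(3)}=x_{i,3}$. Dividing (6) by $f_e:=z_e^{(1)}z_e^{(2)}z_e^{(3)}$ gives

$$
(M\xi)_e=\sum_{k=1}^3\frac{\xi_e^{(k)}}{z_e^{(k)}},\qquad \xi^{(k)}=0\ \text{ on }S_k, \tag{8}
$$

where $S_1=S_2=S_h$ and $S_3=S_v$. We regard the $z_i^{(k)}$ as independent variables, and $M$ as a matrix over their field $\mathbb F$ of complex rational functions. For almost every real shape, $F$ and $M$ have the same independent row sets. At no shape does $F$ have larger rank.

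**Lemma 1.** *Consider (8) with any sets satisfying $S_2,S_3\subseteq S_1$. If $D$ is a circuit of $M$ and $(M\xi)_e=0$ for all $e\in D$, then $\xi_e^{(1)}/z_e^{(1)}$ has the same value for all $e\in D$.*

The use of valuations to study flexes follows [14]. The vanishing sums in Step 1 are analogous to the resonance conditions for critical points of products of linear forms [15].

*Proof.* Write $z:=z^{(1)}$ and $S:=S_1$. For $w\in\mathbb Z^D$, put $z^w:=\prod_e z_e^{w_e}$ and $f^w:=\prod_e f_e^{w_e}$.

Let $\mathbb K_0$ be the field generated over $\mathbb C$ by the pinned coordinates $z_i^{(k)}$, $i\in S_k$. A vector $\xi$ defines the derivation $\partial_\xi=\sum_{k,i}\xi_i^{(k)}\partial/\partial z_i^{(k)}$ over $\mathbb K_0$, and $(M\xi)_e=\partial_\xi f_e/f_e$. By the Jacobian criterion, $(f_e)_{e\in D}$ is minimally algebraically dependent over $\mathbb K_0$. Its ideal of relations is therefore generated by one irreducible polynomial $\Phi=\sum_\alpha c_\alpha X^\alpha$, which involves every variable $X_e$. We clear denominators so that each $c_\alpha$ is a polynomial in the pinned coordinates.

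Fix an exponent $\alpha^0$ of $\Phi$, and set

$$
\mathcal W:=\{\alpha-\alpha^0:c_\alpha\ne0\},\qquad
\mathbb K:=\mathbb K_0(f^w:w\in\mathcal W),\qquad
\lambda_e:=\sum_\alpha c_\alpha\alpha_ef^{\alpha-\alpha^0}\in\mathbb K.
$$

Each $\lambda_e$ is nonzero, because $\partial\Phi/\partial X_e$ is nonzero and has lower degree than $\Phi$. Differentiating $\Phi(f)=0$ gives

$$
\sum_{e\in D}\lambda_e\frac{u_e}{z_e^{(k)}}=0\qquad\text{for each $k$ and every }u\in\mathbb F^V\text{ vanishing on }S_k. \tag{9}
$$

Moreover, for $J\subseteq D$,

$$
\sum_{e\in J}\lambda_e=0\quad\Longrightarrow\quad\sum_{e\in J}w_e=0\ \text{ for all }w\in\mathcal W. \tag{10}
$$

Indeed, the hypothesis says that $\sum_{e\in J}X_e\,\partial\Phi/\partial X_e$ vanishes at $f$. This polynomial is then a multiple of $\Phi$, and by degree a scalar multiple. Hence $\sum_{e\in J}\alpha_e$ is the same for all exponents of $\Phi$.

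We also use a standard fact. If an element of $\mathbb F$ is transcendental over a subfield containing $\mathbb C$, then some integer-valued valuation of $\mathbb F$ is trivial on that subfield and nonzero on the element. To construct it, complete the element to a transcendence basis, take the order of vanishing in that variable, extend to the finite extension $\mathbb F$, and rescale.

*Step 1: each $z^w$, $w\in\mathcal W$, is algebraic over $\mathbb K$.*

Let $\operatorname{val}$ be an integer-valued valuation trivial on $\mathbb K$, and let $\mathfrak m$ be its maximal ideal. For an integer $\ell$, the relation $\operatorname{val}(z_i-z_j)\ge\ell$ partitions $V$ into classes. Let $D_\ell$ consist of the edges of $D$ inside classes, and let $r(i)$ be a representative of the class of $i$. Differences of distinct coordinates in $S$ have valuation zero, so there are two cases.

- If $\ell\ge1$, the vertices of $S$ lie in distinct classes. Choose them as representatives, and put $z_i':=z_{r(i)}$ and $J_\ell:=D_\ell$.
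- If $\ell\le0$, the set $S$ lies in one class, chosen arbitrarily if $S$ is empty. With $o$ its representative, put $z_i':=z_{r(i)}-z_o$ and $J_\ell:=D\setminus D_\ell$.

Let $z'':=z-z'$. In both cases $\operatorname{val}(z_e'')\ge\ell$ on every edge, and

$$
z_e'=0\quad(e\in D_\ell),\qquad z_e'/z_e\in1+\mathfrak m\quad(e\in D\setminus D_\ell). \tag{11}
$$

The vector $z''$ vanishes on $S$ in the first case, and $z'$ does in the second. Insert that vector in (9) with $k=1$. By (11), $\sum_{e\in J_\ell}\lambda_e\in\mathfrak m$. This sum belongs to $\mathbb K$, so it is zero. By (10),

$$
\sum_{e\in J_\ell}w_e=0\qquad\text{for all }\ell\in\mathbb Z,\ w\in\mathcal W. \tag{12}
$$

Since

$$
\operatorname{val}(z_e)=\#\{\ell\ge1:e\in J_\ell\}-\#\{\ell\le0:e\in J_\ell\},
$$

we obtain $\operatorname{val}(z^w)=0$. The valuation was arbitrary, which proves Step 1.

Let $\phi(z)$ list the functions $z_i$, $i\in S$, and $z^w$, $w\in\mathcal W$. Put $\mathbb M:=\mathbb C(\phi(z))$. Every element of $\mathbb M$ is now known to be algebraic over $\mathbb K$.

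*Step 2: each ratio $z_e/z_{e'}$, with $e,e'\in D$, is algebraic over $\mathbb M$.*

Suppose that one ratio is not. It is then also transcendental over $\mathbb M(z^{(2)},z^{(3)})$, because the adjoined variables are independent of $z$. Choose a valuation trivial on this field and nonzero on the ratio. The field contains $\mathbb K$, so the constructions of Step 1 apply. Choose $\ell$ with $\emptyset\ne D_\ell\ne D$.

The vectors $z'$ and $z''$ are linear functions of $z$. Define the linear maps

$$
Z_\varepsilon(z):=\varepsilon^{-\kappa}(z'+\varepsilon z''),
$$

where $\kappa=0$ if $\ell\ge1$ and $\kappa=1$ otherwise. They fix the coordinates in $S$. Their edge differences are $\varepsilon^{1-\kappa}z_e$ on $D_\ell$ and $\varepsilon^{-\kappa}(z_e'+\varepsilon z_e'')$ on $D\setminus D_\ell$.

By (12), the prefactors in $\varepsilon$ cancel in every monomial of $\phi$. Hence $\phi_0(z):=\lim_{\varepsilon\to0}\phi(Z_\varepsilon(z))$ exists, with entries

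$$
z_i\quad(i\in S),\qquad z^w\prod_{e\in D\setminus D_\ell}(z_e'/z_e)^{w_e}\quad(w\in\mathcal W).
$$

The entries of $\phi(z)$ have valuation zero, and (11) gives $\phi_0(z)\equiv\phi(z)$ modulo $\mathfrak m$. If a complex polynomial $\Psi$ satisfies $\Psi(\phi_0(z))=0$, then $\Psi(\phi(z))\in\mathbb M\cap\mathfrak m=\{0\}$. Thus the Zariski closure of the image of $\phi_0$ contains the image of $\phi$. The same holds for their threefold Cartesian products.

Here the nesting is used. Because $S_2,S_3\subseteq S$, there are complex polynomials $\Psi_e$ with

$$
\lambda_e=\Psi_e\big(\phi(z^{(1)}),\phi(z^{(2)}),\phi(z^{(3)})\big).
$$

Let $\lambda_e^0$ be the same expression with $\phi_0$ in place of $\phi$. Since $\lambda_e\ne0$, the inclusion just proved gives $\lambda_e^0\ne0$.

For constant $u\in\mathbb C^V$ vanishing on $S_k$, (9) is an identity of rational functions. Apply $Z_\varepsilon$ to all three coordinate vectors, multiply by $\varepsilon^{1-\kappa}$, and let $\varepsilon\to0$. The terms outside $D_\ell$ disappear, leaving

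$$
\sum_{e\in D_\ell}\lambda_e^0\,\frac{u_e}{z_e^{(k)}}=0
$$

for each $k$ and all such $u$. The rows in the proper subset $D_\ell$ are therefore dependent. This contradicts the minimality of $D$ and proves Step 2.

Finally, suppose that $(M\xi)_e=0$ on $D$. Then $\partial_\xi$ vanishes on $\mathbb K$, and hence on every element algebraic over $\mathbb K$. By Steps 1 and 2, $\partial_\xi(z_e/z_{e'})=0$ for all $e,e'\in D$, which is the claim. $\square$

By the symmetry of (8), the lemma applies to any index $k$ for which $S_k$ contains the other two sets.

**Proposition 2.** *Every independent row set of $M$ is admissible. Under Assumption 2, every admissible set is independent.*

*Proof.* Before any component is pinned, the five-parameter family

$$
x_i=c_0+c_1\bar p_i+c_2\,e_3\times\bar p_i,\qquad c_0\in\mathbb R^3,\quad c_1,c_2\in\mathbb R,
$$

annihilates (6). For generic shapes, it has dimension five on any set of two or more vertices. The rows in a nonempty set $D$ thus have rank at most $3|V(D)|-5$, so independent sets are $(3,5)$-sparse.

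Next, take a nonzero maximal minor of an independent row set and expand it along its horizontal columns. Some term of the Laplace expansion is nonzero. This term splits the set into a pinned-Laman set and a rooted forest.

For the converse, subsets of admissible sets are admissible, so it suffices to show that no circuit $D$ is admissible. A circuit is connected, since different components use disjoint columns. Let $S:=S_h\cup S_v$, which equals $S_h$ or $S_v$. Let $U_k\subseteq\mathbb F^D$ be the column space of the $k$th block of (8).

*Case 1: $D$ touches at least two vertices of $S$.* Let $M\xi$ vanish on $D$. For each $k$ with $S_k=S$, Lemma 1 gives $\xi_e^{(k)}=\gamma_kz_e^{(k)}$ on $D$. Summing along a path between two vertices of $S$ gives $\gamma_k=0$. Thus either the third term of (8) vanishes on $D$, or the first two do. In both situations the third term vanishes, and therefore $(U_1+U_2)\cap U_3=\{0\}$. It follows that

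$$
|D|-1=\dim(U_1+U_2)+\dim U_3.
$$

A pinned-Laman subset of $D$ has at most $\dim(U_1+U_2)$ edges, and a rooted forest in $D$ has at most $\dim U_3$. Hence $D$ cannot be split.

*Case 2: $D$ touches at most one vertex of $S$.* Adding a constant to $\xi^{(k)}$ does not change (8), so the spaces $U_k$ are the same as without pins. Hence $D$ is also a circuit for $S_1=S_2=S_3=\emptyset$, where Lemma 1 applies to every index. On $V(D)$, the unpinned kernel consists of the vectors $\xi^{(k)}=\gamma_kz^{(k)}+\text{const}$ with $\gamma_1+\gamma_2+\gamma_3=0$. It has dimension five. Therefore $|D|=3|V(D)|-4$, and $D$ is not $(3,5)$-sparse. $\square$

### 4.3 Graph condition for observability

**Theorem 1.** *Let Assumptions 1 and 2 hold. For almost every shape, system (5) is observable if and only if*

*(a) every follower is joined to a leader by a path, and*

*(b) $G$ contains a pinned-Laman set of $2|V\setminus S_h|$ edges and a disjoint rooted forest of $|V\setminus S_v|$ edges whose union is $(3,5)$-sparse.*

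*These conditions can be decided in deterministic polynomial time. Their necessity holds for every shape and does not require Assumption 2.*

*Proof.* The two sizes in (b) are the numbers of columns in the two blocks. Condition (b) therefore says that $E$ contains an admissible set of $d$ edges. Propositions 1 and 2 give the equivalence, since almost every shape has no horizontal or vertical edge. They also give the last statement, since $\operatorname{rank}F(\bar p)\le\operatorname{rank}M$ at every shape.

Sparsity and (7) can be tested by the pebble game [16], the latter after adding a minimally rigid graph on the pins. The splitting can be tested by Edmonds's matroid partition algorithm [17]. By Proposition 2, the admissible sets are the independent sets of a matroid, so greedy insertion of edges finds a largest one. $\square$

By the same propositions, if a largest admissible set has $r$ edges, then for almost every shape the constant velocity errors that produce no output form a space of dimension $d-r$. Such an error is sustained by the bias errors $\omega\times x_i$, which are small in a slow turn.

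In one of the two nested cases, the splitting can be replaced by a count. Let

$$
n(D):=2|V(D)\setminus S_h|+|V(D)\setminus S_v|,
$$

and let $\delta(D)=1$ if $V(D)\cap S_v=\emptyset$ and $\delta(D)=0$ otherwise.

**Corollary 1.** *If $\mathcal A\subseteq\mathcal C$, a $(3,5)$-sparse set is admissible if and only if every nonempty subset $D$ satisfies*

$$
|D|\le n(D)-\delta(D). \tag{13}
$$

*Proof.* The rows in $D$ involve $n(D)$ unknowns, and they annihilate a vertical translation when $\delta(D)=1$. Independent sets therefore satisfy (13).

Conversely, a $(3,5)$-sparse circuit $D$ falls under Case 1 above, with $S=S_h$. On $V(D)$, its kernel vectors have $\xi^{(1)}=\xi^{(2)}=0$ and $\xi^{(3)}$ constant. The kernel thus has dimension $\delta(D)$, and $|D|=n(D)-\delta(D)+1$. A sparse set satisfying (13) therefore contains no circuit. $\square$

For identical followers, Theorem 1 takes the following forms. The three bounds apply to nonempty subsets touching $f$ followers and, respectively, no leader, one leader, or at least two leaders.

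| Follower sensors | Observability condition for almost every shape |
|---|---|
| Calibrated accelerometer | Every follower is connected to a leader |
| Biased accelerometer and climb rate | Some $2m$ edges obey the bounds $2f-3,\ 2f-1,\ 2f$ |
| Biased accelerometer only | Some $3m$ edges obey the bounds $3f-5,\ 3f-2,\ 3f$ |

In the last two rows, (a) is automatic, because a horizontal translation of a leaderless component would belong to $\ker F$.

### 4.4 Convergence of the observer

**Theorem 2.** *Let Assumption 1 hold and let (5) be observable. For every $k_v>0$, there is $k_\beta^*>0$, depending on the formation and on $k_v$, such that $(x,\eta,\tilde\beta)=0$ is globally exponentially stable under (4) for all $0<k_\beta<k_\beta^*$. If the leaders supply velocity estimates with exponentially decaying errors, the follower errors still converge exponentially.*

*Proof.* Put $N:=H^\top H$ and $L:=\Omega+k_vN$. By (2), $\sigma=Nx$, and by definition $\tau=N\eta$. Hence

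$$
\dot x=-Lx+B\tilde\beta,\qquad \dot\eta=-L^\top\eta+Nx,\qquad \dot{\tilde\beta}=-k_\beta B^\top\eta. \tag{14}
$$

If $Lx=\mu x$ with $x\ne0$, then $\operatorname{Re}\mu\,\|x\|^2=k_v\|Hx\|^2$. If this quantity were zero, $(x,0)$ would be an unobservable eigenvector of (5). Thus $-L$ is Hurwitz, and so is the block-triangular matrix $A_0$ of the $(x,\eta)$ subsystem. This proves stability when no follower is biased.

Otherwise, the static gain from $\tilde\beta$ to $B^\top\eta$ is

$$
\Gamma=(HL^{-1}B)^\top(HL^{-1}B).
$$

If $\Gamma\tilde\beta=0$, then $x=L^{-1}B\tilde\beta$ satisfies $Hx=0$ and $\Omega x=B\tilde\beta$. Observability gives $\tilde\beta=0$, so $\Gamma\succ0$.

We conclude by the low-gain argument for integral control [18]. Define

$$
\theta:=\operatorname{col}\big(x-L^{-1}B\tilde\beta,\ \eta-L^{-\top}NL^{-1}B\tilde\beta\big).
$$

Then $\dot{\tilde\beta}=-k_\beta(\Gamma\tilde\beta+C_1\theta)$ and $\dot\theta=A_0\theta+C_2\dot{\tilde\beta}$, with $C_1,C_2$ independent of $k_\beta$. Choose $P\succ0$ with $A_0^\top P+PA_0=-I$. For some constant $c_*$ independent of $k_\beta$, the function $\mathcal V:=\theta^\top P\theta+\|\tilde\beta\|^2$ satisfies

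$$
\dot{\mathcal V}\le-(1-c_*k_\beta)\|\theta\|^2+c_*k_\beta\|\theta\|\|\tilde\beta\|-2k_\beta\lambda_{\min}(\Gamma)\|\tilde\beta\|^2.
$$

This is negative definite for small $k_\beta>0$. Leader errors enter the stable linear system (14) as additive inputs, which proves the last claim. $\square$

In particular, a leader that sees a static scene may obtain its velocity from the observer of [3]. With an unbiased inertial unit and the excitation condition of that paper, its body-frame velocity error decays exponentially [3, Proposition 1].

## 5. Examples

The following examples are exact calculations.

### 5.1 Equal counts with different outcomes

Take leaders $1,2$ and followers $3,\dots,9$. Join all pairs in $\{1,\dots,5\}$ except $12$, and all pairs in $\{5,\dots,9\}$. This graph has $19$ edges. It is $(3,5)$-sparse, because both clusters are and they share only one vertex. Consider the sensor assignments

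$$
\text{(I)}\quad \mathcal C=\{6\},\ \mathcal A=\emptyset,\qquad\qquad
\text{(II)}\quad \mathcal C=\emptyset,\ \mathcal A=\{6,7\}.
$$

Both give $d=19$, and both satisfy (13). For subsets of the first cluster this is immediate. A nonempty subset $D$ of the second satisfies $|D|\le3|V(D)|-5\le n(D)-3$, and the clusters share only the three unknowns of vehicle $5$.

By Theorem 1 and Corollary 1, assignment (I) is observable for almost every shape. Assignment (II) is unobservable for every shape: the field

$$
x_i=0\quad(i\le5),\qquad x_i=e_3\times(\bar p_i-\bar p_5)\quad(i\ge6)
$$

lies in $\ker F$ and is generically nonzero, so the rank is always below $19$. Theorem 1 detects this, because a pinned-Laman set has at most $6+7=13$ edges and $14$ are required.

The splitting condition therefore cannot be replaced by (13). The mechanism resembles that of the first counterexample in [11].

### 5.2 Coplanar formations

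The restriction to almost every shape is needed. Suppose that the vehicles lie in a plane that is neither horizontal nor vertical, with affine coordinates $(\alpha_i,\gamma_i)$. On the directions of this plane, the three linear forms $z^{(k)}$ are pairwise independent, so their pairwise products span the binary quadratics. After one invertible linear change $x_i\mapsto x_i'$, common to all vehicles, (6) becomes

$$
(\alpha_e^2,\ \alpha_e\gamma_e,\ \gamma_e^2)\,x_e'.
$$

This is the $C^1_2$-cofactor matrix of bivariate spline theory, whose generic rank was characterized in [19].

Take two leaders, at $(0,0)$ and $(1,0)$, and let $\mathcal C=\mathcal A=\emptyset$. Direct substitution shows that

$$
x_i'=(\gamma_i^2,\ \gamma_i-2\alpha_i\gamma_i,\ \alpha_i^2-\alpha_i)^\top
$$

annihilates every possible edge and vanishes only at the leaders. Such a formation is thus unobservable even with a complete sensing graph. By contrast, Theorem 1 shows that the complete graph on two leaders and three biased followers is observable for almost every spatial shape.

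## 6. Conclusions

Depth-free optical-flow constraints can carry velocity information from a few leaders to a turning formation, without range or position states. For a steady turn, nested sensors and almost every shape, velocity–bias observability is equivalent to a graph condition that can be tested in polynomial time. When the system is observable, a distributed observer with a small bias gain converges globally and exponentially. The graph condition remains necessary for non-nested sensors. Its sufficiency in that case, special shapes with repeated altitudes, and unknown relative attitudes are left open.
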